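# Strategy-Proof Linear Pricing without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a prior-free randomized mechanism for quasilinear markets with bounded individual trades, free disposal and arbitrary non-convexities. All sellers face one linear price vector and all buyers face one multiple of it, yet truthful reporting is exactly a dominant strategy for risk-neutral agents. Every realized outcome is feasible, individually rational and free of deficit. Suppose that types are i.i.d. on each side, and that expected demand and supply are Lipschitz near a strictly positive clearing price, with at least one of them strongly monotone there. Then the expected deadweight loss and the expected number of rationed agents stay bounded as the market grows. Some rationing is unavoidable: on a family of convex one-good markets, no strategy-proof, individually rational and asymptotically efficient mechanism with a common buyer price makes the expected number of rationed buyers vanish uniformly.

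**Keywords:** Demand reduction, Linear prices, Market design, Non-convexity, Rationing, Strategy-proofness

**JEL Codes:** D44, D47, D51, D82.

## 1 Introduction

Designers of multi-unit markets face a familiar choice. The Vickrey auction makes truthful bidding a dominant strategy, but it charges different bidders different unit prices and, in two-sided markets, usually needs a subsidy. A uniform-price auction avoids these problems, but it rewards bidders who withhold demand or supply to move the price. With fixed costs or all-or-nothing orders, a clearing price may not even exist.

Milgrom and Watt (2021) solve the existence problem by letting buyers pay a small markup over the sellers' prices. Their mechanism is feasible and individually rational, runs no deficit, and has a deadweight loss bounded independently of the number $n$ of agents. Its incentives are approximate: in random economies with strongly monotone and Lipschitz expected demand and supply, the expected gain from misreporting is $O(n^{-1+\varepsilon})$ for every $\varepsilon>0$. Is this remaining manipulability a necessary cost of common linear prices?

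Our main result, Theorem 2, shows that it is not, provided that lotteries are allowed and agents are risk neutral. We construct a mechanism that uses no information about the distribution of types and makes truthful reporting a dominant strategy. Every outcome that it can select has one price vector for all sellers and one proportional markup for all buyers. Every such outcome is also feasible, gives each agent a nonnegative payoff, and needs no subsidy. These properties hold at all profiles and for all market sizes.

Assumptions on the population are needed only for efficiency. With i.i.d. types, the relative inefficiency vanishes if the limit economy has a unique, strictly positive clearing price at which every good is traded and almost no agent is indifferent. Under a local, one-sided version of the conditions in Milgrom and Watt's incentive result, the expected loss is $O(1)$. Exact incentives are then available at the same order of loss as theirs.

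The instrument that makes this possible is rationing. Milgrom and Watt design their markup mechanism to avoid rationing, because an agent may lie to escape it. Theorem 1 shows that exact incentives require it: without rationing, a strategy-proof mechanism with a common buyer price fails to be asymptotically efficient even in simple convex markets. On those markets, the worst-case expected number of rationed agents must stay bounded away from zero, and our mechanism keeps it bounded above.

The efficiency proof uses a third result. Theorem 3 shows that, under the same local conditions, one agent's influence on prices is $O(1/n)$ in expectation, and it gives a tail bound.

### 1.1 An example

Three units are for sale at no cost. Bidder 1 has marginal values 8 and 5.5. Bidders 2, 3 and 4 each want one unit, with values 8, 5 and 4. A uniform price equal to the highest losing bid is 5, and bidder 1 earns 3.5. By hiding her demand for a second unit, she lowers the price to 4 and earns 4. The Vickrey auction removes this temptation by charging her 9 for two units, while bidder 2 pays 5 for one.

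Now set the price at 5 with probability 0.9 and at 0 with probability 0.1, and serve the winners with the unconditional probabilities in Table 1.

| | Served at price 5 | Served at price 0 | Total | Expected payment |
|---|---|---|---|---|
| Bidder 1 (two units) | 0.81 | 0.09 | 0.9 | $0.9\times 9$ |
| Bidder 2 (one unit) | 0.90 | 0 | 0.9 | $0.9\times 5$ |

*Table 1: A Vickrey discount paid through common prices*

Each realization has a single price, and nobody pays more than her value. Yet each bidder receives her Vickrey outcome scaled by 0.9. Bidder 1 collects her discount by sometimes giving up her place at the ordinary price for a place at the low one. When discounts are of order $1/n$, the scaling factor can be $1-O(1/n)$.

Three obstacles separate this example from a mechanism. First, sellers must be willing to supply at the low price, and must be paid from the same realization's receipts. Second, discounts are large at some profiles, so the scaling factor must respond to reports without letting anyone influence her own factor. Third, the factors then differ across agents, which unbalances supply and demand. Section 4 deals with all three.

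### 1.2 Related literature

The markup, the auctioneer's set-aside and the convexified market that we start from are due to Milgrom and Watt (2021), who build on Starr (1969). Approximate incentives for Walrasian pricing are studied by Roberts and Postlewaite (1976), Azevedo and Budish (2019) and Watt (2021). Ausubel et al. (2014) analyze demand reduction in uniform-price auctions.

For one good and single-unit traders, McAfee (1992) obtains dominant strategies with one price per side while losing at most one trade. Dominant-strategy extensions to multi-unit traders give up common prices. Segal-Halevi, Hassidim and Aumann (2018a, 2018b) split the market into halves that trade at different prices. They assume decreasing marginal values or gross substitutes, and their relative loss decreases at roughly a square-root rate. Their guarantees hold for worst-case profiles and do not need risk neutrality. Loertscher and Mezzetti (2021) and Andreyanov and Sadzik (2021) obtain exact incentives and approximate efficiency with nonlinear payments.

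Goldberg and Hartline (2003) study the conflict between truthfulness and a common price for a revenue objective. Peng (2026) studies uniform prices with private order sizes against a trading-volume benchmark. We know of no earlier prior-free mechanism that combines exact dominant strategies, common linear prices and bounded loss for multi-unit traders, even with one good and convex preferences.

Several of our tools are borrowed. Applying Vickrey payments to a relaxation and implementing its solution as a lottery follows Lavi and Swamy (2011). Our rounding lemma is of the kind used by Nguyen, Peivandi and Vohra (2016). Our team contracts are multilateral posted prices, as in the bilateral analysis of Hagerty and Rogerson (1987). Our slowly varying bound on price impact adapts the smooth sensitivity idea of Nissim, Raskhodnikova and Smith (2007).

### 1.3 Notation

Vector inequalities are coordinatewise, and $\ll$ means strict inequality in every coordinate. We write $\mathbf 1$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, $Q_k=[-k,k]^L$, and $t_+=\max(t,0)$. The subdifferential of a convex function is denoted by $\partial$. The letters $C$ and $b$ denote positive constants that may change between occurrences. They may depend on the goods and the type distributions, but not on $n$.

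## 2 Model and preliminaries

### 2.1 Model

There are $L$ goods, a nonempty set $N$ of **buyers** and a nonempty set $F$ of **sellers**, with $n=|N|+|F|$. Bundles lie in $X=\prod_\ell X_\ell$, where each $X_\ell$ is either $[0,1]$ (a divisible good) or a finite subset of $[0,1]$ containing 0 and 1.

A buyer has a nondecreasing, upper semicontinuous **valuation** $u_i:X\to\mathbb R_+$. A seller has a nondecreasing, lower semicontinuous **cost** $c_i:X\to[0,\infty]$. Both vanish at 0. These types allow complementarities, fixed costs and capacity limits. Payoffs are quasilinear, and agents maximize expected payoffs. Write

$$\hat u_i(p)=\max_{x\in X}\,[u_i(x)-p\cdot x],\qquad \hat\pi_i(p)=\max_{y\in X}\,[p\cdot y-c_i(y)].$$

An allocation is **feasible** if $\sum_N x_i\le\sum_F y_i$. Its **surplus** is $\sum_Nu_i(x_i)-\sum_Fc_i(y_i)$. Its **deadweight loss** is the shortfall from the largest feasible surplus $\mathcal S^*$.

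A **markup outcome** consists of an allocation, a price $q\in\mathbb R^L_+$ and a markup $\beta\ge0$. Each seller receives $q\cdot y_i$ and each buyer pays $(1+\beta)q\cdot x_i$. There are no other transfers. The outcome is **admissible** if every agent has a nonnegative payoff according to her report and

$$\sum_N x_i\ \le\ \sum_F y_i\ \le\ (1+\beta)\sum_N x_i.\tag{1}$$

The second inequality rules out a deficit, good by good. An agent is **rationed** if her bundle is not optimal at the price she faces.

A **mechanism** maps each profile $v$ of reported types to a lottery over outcomes. It is **strategy-proof** if truthful reporting maximizes each agent's expected payoff for every profile of the others' reports. This expectation is over the mechanism's lottery alone. We write $d(v,v')$ for the number of agents whose reports differ in $v$ and $v'$.

### 2.2 Large random economies

The following assumptions are used only to evaluate efficiency and rationing.

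**Assumption 1 (Independent types).** *Types are independent, with one fixed distribution for buyers and another for sellers. Valuations are almost surely bounded by a constant. As $n\to\infty$, $|F|/|N|\to\phi\in(0,\infty)$.*

Let $\bar u=\mathbb E\hat u_i$ and $\bar\pi=\mathbb E\hat\pi_i$. Expected demand and supply are $D=-\nabla\bar u$ and $S=\nabla\bar\pi$, where these gradients exist.

**Assumption 2 (Determinate limit).** *The function $\bar u+\phi\bar\pi$ has a unique minimizer $p^*$ on $\mathbb R^L_+$, and $p^*\gg0$. Both $D(p^*)$ and $S(p^*)$ exist, and $D(p^*)=\phi S(p^*)\gg0$.*

**Assumption 3 (Local regularity).** *On a neighborhood of $p^*$, $D$ and $S$ exist and are Lipschitz. At least one $Z\in\{-D,S\}$ is strongly monotone there: $(p-p')\cdot(Z(p)-Z(p'))\ge b\|p-p'\|^2$.*

If Assumption 3 holds at some $p^*\gg0$ with $D(p^*)=\phi S(p^*)$, then Assumption 2 follows automatically.

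We take values, costs and indirect payoffs to be random variables. Our upper bounds hold profile by profile in terms of measurable functions of these variables. They therefore hold as outer expectations however the selections below are made.

### 2.3 Rounding lotteries

We use a standard lottery form of the Shapley–Folkman lemma.

**Lemma 1.** *Any finitely supported random vectors $\xi_1,\dots,\xi_k$ in $[0,1]^L$ can be coupled so that $\sum_i(\xi_i-\mathbb E\xi_i)\in Q_L$ in every realization.*

*Proof.* Consider the polytope of $k$-tuples of distributions on the given supports whose means add up to $\sum_i\mathbb E\xi_i$. It is defined by nonnegativity and $k+L$ equations. A vertex therefore has at most $k+L$ positive coordinates, and so at most $L$ nondegenerate distributions. Express the given tuple as a mixture of vertices, draw a vertex, and then draw from its distributions. ∎

## 3 Rationing is necessary for exact incentives

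Consider one divisible good, $n/2$ sellers with cost $y^2/2$, and $n/2$ buyers with valuations

$$u_\theta(x)=\begin{cases}x-x^2/(2\theta)&x\le\theta,\\ \theta/2&x>\theta,\end{cases}\qquad \theta\in[\tfrac12,1].$$

Let the density $f_0$ equal 3 on $[\frac12,\frac34]$ and 1 on $(\frac34,1]$, and let $f_1$ exchange these two values. In economy $t\in[0,1]$, the buyers' parameters are i.i.d. with density $f_t=(1-t)f_0+tf_1$ and mean $\bar\theta_t=(11+2t)/16$. These convex economies satisfy Assumptions 1–3, with clearing prices $p_t=\bar\theta_t/(1+\bar\theta_t)$.

**Theorem 1.** *Consider a sequence of measurable, strategy-proof mechanisms that do not depend on $t$. Suppose that every outcome is feasible, charges all buyers a common unit price $q\ge0$, and gives each buyer a nonnegative payoff. If the expected deadweight loss is $o(n)$ in economies 0 and 1, then*

$$\liminf_{n\to\infty}\ \sup_{t\in[0,1]}\ \mathbb E_t[\text{number of rationed buyers}]\ \ge\ \tfrac1{100}.$$

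*Proof.* Let $\psi(q)=(1-q)_+^2/2$, so that $\hat u_\theta(q)=\theta\psi(q)$. In any realization, consider a buyer's payoff divided by $\theta$, the derivative $\partial_\theta u_\theta(x)=\min(x/\theta,1)^2/2$, and $\psi(q)$. All three lie in $[0,\frac12]$, and they coincide unless she is rationed.

Fix $t$. Conditional on buyer $i$ having type $\theta$, let $U_i(\theta)$ be her expected payoff, $W_i(\theta)$ the expectation of $\psi(q)$, and $\rho_i(\theta)$ her probability of being rationed. Since $\partial_\theta u_\theta$ is bounded, the envelope theorem of Milgrom and Segal (2002) shows that $U_i$ is absolutely continuous, with $U_i'=\mathbb E[\partial_\theta u_\theta(x_i)\mid\theta]$ almost everywhere. Hence

$$|U_i/\theta-W_i|\le\rho_i/2,\qquad |(U_i/\theta)'|=|U_i'-U_i/\theta|/\theta\le\rho_i .$$

So $W_i(\theta)$ differs from a constant by at most $\rho_i(\theta)/2+\int\rho_i$. The function $f_1-f_0$ has integral zero and absolute value 2, and $f_t\ge1$. Differentiating the product density gives

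$$\Big|\frac{d}{dt}\mathbb E_t\psi(q)\Big|=\Big|\sum_{N}\int(f_1-f_0)W_i\Big|\le2\sum_N\int\rho_i\le 2\,\mathbb E_t[\text{number rationed}].\tag{2}$$

Suppose that, along a subsequence, the expected number rationed is at most $1/100$ for all $t$. Fix $t\in\{0,1\}$, and put

$$A=\sum_N\hat u_i(p_t)+\sum_F\hat\pi_i(p_t),\qquad \mathcal R_i=\hat u_i(p_t)-u_i(x_i)+p_tx_i.$$

A feasible allocation has surplus at most $A-\sum_N\mathcal R_i$. On the other hand, give each buyer her demand at $p_t$ and divide production equally. The surplus is then $A-\frac n4(x^{\rm av}-p_t)^2$, where $x^{\rm av}$ is average demand. Thus $\mathbb E\mathcal S^*\ge\mathbb EA-O(1)$, and the efficiency hypothesis gives $\mathbb E\sum_N\mathcal R_i=o(n)$.

A buyer who is not rationed at $q$ has $\mathcal R_i\ge\frac14\big((1-q)_+-(1-p_t)\big)^2$. The square is at most 1, and the expected number rationed is bounded, so the expectation of the square tends to zero. Therefore $\mathbb E_t\psi(q)\to\psi(p_t)$. But

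$$\psi(p_0)-\psi(p_1)=\tfrac{128}{729}-\tfrac{128}{841}>\tfrac2{100},$$

which contradicts (2). ∎

## 4 Two-sided non-convexities: the Vickrey markup lottery

The construction has two stages. We first give each agent *entitlements*: probabilities of trades and expected payments that make truthful reporting optimal. The principal entitlement is a scaled Vickrey outcome in a convexified market. The others are small chances to trade in teams at posted prices.

We then arrange these entitlements into admissible outcomes. A team that accepts both a low and a high posted price is willing to trade anywhere between them, and its members care only about the average price. We can therefore move its trade to a price that depends on all the reports, provided that an opposite move preserves the average. Such teams generate spare goods and spare revenue at prices of our choosing. This lets other agents trade alongside them, both to collect Vickrey discounts and to use up entitlements that do not fit into the main market.

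### 4.1 The main market

Set $\alpha=(\log n)/n$, $\delta=\alpha/16$ and $B=[0,n]^L$. Write net trades as $z=x$ for buyers and $z=-y$ for sellers. Put $\tilde u_i(x)=u_i(x)/(1+\alpha)$ for buyers and $\tilde u_i(-y)=-c_i(y)$ for sellers. Define the convex functions

$$V_i(p)=\max_z\,[\tilde u_i(z)-p\cdot z],\qquad V(p)=\sum_iV_i(p)-4L\,p\cdot\mathbf 1,\qquad V_{-i}=V-V_i .$$

The last term of $V$ sets aside $4L$ units of each good.

By a fixed rule, select a minimizer $p=p(v)$ of $V$ on $B$. The set $-\partial V_i(p)$ is the convex hull of agent $i$'s optimal net trades. We can therefore also select finitely supported lotteries $\xi_i$ over optimal bundles whose mean net trades $\bar z_i$ satisfy

$$\Big(-\sum_i\bar z_i-4L\mathbf 1\Big)\cdot(q-p)\ge0\quad\text{for all }q\in B.\tag{3}$$

Here sellers optimize at $p$ and buyers at $(1+\alpha)p$. Let $\bar x_i$ and $\bar y_i$ be the mean bundles, with totals $\bar x$ and $\bar y$. If $p$ is interior to $B$, then $\bar y=\bar x+4L\mathbf 1$.

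To measure price impact, let

$$P_k(v)=\bigcup_{s\in Q_k}\operatorname*{argmin}_{q\in B}\,[V(q)-s\cdot q],\qquad r_k(v)=\operatorname{diam}P_k(v).$$

The subgradients of $V_i$ lie in $[-1,0]^L$ for a buyer and in $[0,1]^L$ for a seller. In the first-order condition, a change of one report can thus be offset by changing $s$ by an element of $Q_1$. Hence

$$P_k(v')\subseteq P_{k+d(v,v')}(v).\tag{4}$$

Agent $i$'s **Vickrey tariff**, which does not depend on her report, is

$$\tau_i(z)=\min_BV_{-i}-\min_{q\in B}\,[V_{-i}(q)-q\cdot z].$$

Her **Vickrey outcome** is the lottery $\xi_i$, with payment $(1+\alpha)\tau_i(\bar z_i)$ for a buyer and $\tau_i(\bar z_i)$ for a seller. Negative payments are receipts.

**Lemma 2.** *Truthful reporting maximizes each agent's expected payoff from her Vickrey outcome. Her discount $\Delta_i=p\cdot\bar z_i-\tau_i(\bar z_i)$ satisfies $0\le\Delta_i\le r_1(v)\|\bar z_i\|$.*

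*Proof.* Any lottery over net trades with mean $\bar z$ satisfies

$$\mathbb E\tilde u_i(z)-\tau_i(\bar z)=\min_{q\in B}\big[V_{-i}(q)+\mathbb E(\tilde u_i(z)-q\cdot z)\big]-\min_BV_{-i}\le\min_BV-\min_BV_{-i}.$$

By (3), $p$ minimizes $V_{-i}(q)-q\cdot\bar z_i$ on $B$, so the truthful lottery attains this bound.

The same fact gives $\Delta_i=V_{-i}(p)-V_{-i}(p')\le(p-p')\cdot\bar z_i$, where $p'$ minimizes $V_{-i}$. In particular, $\Delta_i\ge0$. Finally, $p'$ minimizes $V(q)-s\cdot q$ for any $s\in\partial V_i(p')$. So both $p$ and $p'$ belong to $P_1(v)$. ∎

### 4.2 Teams

Call a bundle *rational* if its divisible coordinates are rational.

**Definition 4.1.** A **contract** $\sigma$ consists of finitely many buyer and seller roles, a rational bundle for each role, rational prices $0\le q^-\ll q^+$, and rational numbers $\beta,\gamma>0$. The buyers' total $x^\sigma$ and the sellers' total $y^\sigma$ must satisfy

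$$x^\sigma+\mathbf 1\ \le\ y^\sigma\ \le\ (1+\beta)x^\sigma-\mathbf 1.\tag{5}$$

The contract's **window** is $\{p:(1+\beta)q^-+\gamma\mathbf 1\le p\le q^+-\gamma\mathbf 1\}$, and $|\sigma|$ is its number of roles.

There are countably many contracts. Fix an enumeration, together with weights $w_\sigma>0$ such that $\sum w_\sigma=1$ and $M=\sum w_\sigma|\sigma|<\infty$. These do not depend on $n$. For each contract, before seeing any report, form as many disjoint **teams** as possible and assign their members to the roles.

A team **accepts** $q$ if every member has a nonnegative reported payoff from her role at price $q$ and markup $\beta$. It is **flexible** if it accepts both $q^-$ and $q^+$. A flexible team accepts every $q$ with $q^-\le q\le q^+$. Let $T_\sigma(v)$ be half the number of flexible teams, rounded down, and put

$$\kappa_\sigma(v)=\frac{w_\sigma T_\sigma(v)}{32n}.$$

Contract $\sigma$ **covers** $v$ if all of the following hold:

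- it is among the first $n$ contracts, $q^+\le n\mathbf 1$, and $\beta\ge\alpha$;
- its window contains $p(v)$;
- $\alpha\bar x\ge14L\mathbf 1$ and $\kappa_\sigma(v)\ge M\alpha$.

### 4.3 Entitlements

The next quantity compares the discounts owed with the teams' capacity to deliver them:

$$g(v)=\min\Big\{1,\ \min_{\sigma\text{ covers }v}\frac{4r_1(v)}{\gamma_\sigma\kappa_\sigma(v)}\Big\}.$$

It equals 1 if no contract covers $v$. For integers $j\ge0$, define

$$\eta_j(v)=\sup_{v'}\big[g(v')-\delta\,(d(v,v')-j)_+\big],\qquad H_j(v)=\sum_\sigma w_\sigma\,\eta_{|\sigma|+j}(v).$$

The definitions and the triangle inequality give

$$g\le\eta_0\le H_0,\qquad \eta_j\le\eta_{j+1}\le\min(1,\eta_j+\delta),\qquad \eta_j(v')\le\eta_{j+d(v,v')}(v).$$

The last two properties also hold for $H_j$.

For a team $K$ of contract $\sigma$, and for each agent $i$, set

$$h_K=\sup_{v'_K}\eta_0(v'_K,v_{-K}),\qquad \lambda_i=\begin{cases}1-\sup_{v_i'}H_1(v_i',v_{-i})&i\in N,\\ 1-\sup_{v_i'}H_0(v_i',v_{-i})&i\in F.\end{cases}$$

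No member of $K$ can influence $h_K$, and agent $i$ cannot influence $\lambda_i$. At the profile $v$, we have $\eta_0\le h_K\le\eta_{|\sigma|}$. For every buyer $i$ and seller $f$, we also have

$$1-H_2\le\lambda_i\le1-H_1\le\lambda_f\le1-H_0\le1-H_2+2\delta.\tag{6}$$

The **entitlements** are as follows.

- **(E1)** Agent $i$ receives her Vickrey outcome with probability $\lambda_i$.
- **(E2)** Team $K$ of contract $\sigma$ trades with probability $w_\sigma h_K/4$ at each of the two posted prices that it accepts.

### 4.4 The mechanism

**Definition 4.2 (Vickrey markup lottery).** The mechanism selects at most one of the following rounds. If it selects none, nobody trades. Probabilities are unconditional unless stated otherwise.

*Posted rounds.* For each contract $\sigma$ and each $q\in\{q^-,q^+\}$, a round with price $q$ and markup $\beta$ has probability $w_\sigma\eta_{|\sigma|}/4$. Each team $K$ of that contract that accepts $q$ trades in this round with probability $w_\sigma h_K/4$, less the deduction specified below.

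If $g(v)=1$, there are no other rounds, and we put $a_i=0$. Otherwise, fix a contract $\sigma$ attaining $g(v)$, drop its subscript, and set

$$\varepsilon=\frac{2r_1(v)}{\gamma},\qquad a_i=\begin{cases}(1-\varepsilon)\lambda_i&\text{if }\eta_0\le\frac14,\\ (1-\varepsilon)(1-H_2)&\text{if }\eta_0>\frac14.\end{cases}$$

*Main round.* A round with price $p$ and markup $\alpha$ has probability $a=\max_ia_i$. Conditional on this round, agent $i$ receives a draw from $\xi_i$ with probability $a_i/a$, and nothing otherwise. Couple the buyers' bundles by Lemma 1, and do the same for the sellers' bundles.

*Guest rounds.* Choose two disjoint groups of $T$ flexible teams of $\sigma$. Attach each agent to one group that does not contain her. Consider the four prices

$$q^1=q^-,\qquad q^2=\frac{1+\alpha}{1+\beta}\,p,\qquad q^3=p,\qquad q^4=q^+,$$

and their four reflections $q^-+q^+-q^j$. For each group and each of these eight prices, a round with markup $\beta$ has probability $w\eta_0/32$. All teams in the group trade in it. Deduct $w\eta_0/8$ from each such team's probability of trading in each of its two posted rounds.

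In the rounds at $q^1$ and $q^2$, admit at most $T$ attached buyers as **guests**. In those at $q^3$ and $q^4$, admit at most $T$ attached sellers. A guest receives an independent draw from $\xi_i$ at the round's price for her side. A buyer is admitted with probability $e_i$ at $q^1$ and $\lambda_i-a_i-e_i$ at $q^2$. A seller is admitted with probability $e_i$ at $q^4$ and $\lambda_i-a_i-e_i$ at $q^3$. Here $e_i=0$ if $\bar z_i=0$, and otherwise $e_i$ solves

$$\begin{aligned}e_i\,[(1+\alpha)p-(1+\beta)q^-]\cdot\bar x_i&=(1+\alpha)\lambda_i\Delta_i&&(i\in N),\\ e_i\,[q^+-p]\cdot\bar y_i&=\lambda_i\Delta_i&&(i\in F).\end{aligned}\tag{7}$$

**Theorem 2.** *The Vickrey markup lottery is well defined and has the following properties.*

*(a) For every number of buyers and sellers, it is strategy-proof. At every report profile, every outcome that it can select is an admissible markup outcome.*

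*(b) Under Assumptions 1 and 2, its expected deadweight loss is $o(n)$, while $\mathbb E\mathcal S^*=\Theta(n)$.*

*(c) Under Assumptions 1–3, its expected deadweight loss and the expected number of rationed agents are both $O(1)$. With probability $1-O(1/n)$ it selects the main round, whose markup is $(\log n)/n$.*

We prove well-definedness and part (a) here. Parts (b) and (c) are proved in Appendix A.4.

*Proof of (a).* The posted rounds have total probability $H_0/2$. They can accommodate the stated team probabilities because $h_K\le\eta_{|\sigma|}$, and their outcomes are admissible by (5). If $g(v)=1$, every $\lambda_i$ is zero, so these rounds deliver all the entitlements. In Steps 1–4, suppose that $g(v)<1$.

*Step 1: The probabilities are consistent.* We have $\varepsilon=\kappa g/2\le\kappa\eta_0/2<1$. We claim that

$$0\le e_i\le\varepsilon\lambda_i\le\lambda_i-a_i\le\kappa\eta_0.\tag{8}$$

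Because $p$ lies in the window, both bracketed vectors in (7) are at least $\gamma\mathbf 1$. Lemma 2 and $\alpha\le1$ then give the first two inequalities. If $\eta_0\le\frac14$, the other two are immediate. If $\eta_0>\frac14$, then (6) gives $\varepsilon\lambda_i\le\lambda_i-a_i\le\varepsilon+2\delta$, and coverage gives $2\delta=\alpha/8\le\kappa/8\le\kappa\eta_0/2$. This proves (8).

To admit guests to a round, draw $T$ of the $n$ agents uniformly, and retain each eligible agent drawn with a suitable probability. This achieves any admission probabilities up to $(w\eta_0/32)(T/n)=\kappa\eta_0$, which suffices by (8).

The deductions are possible because $w\eta_0/8\le wh_K/4$. The sixteen guest rounds have total probability at most $\eta_0/2\le H_0/2$, and $a\le1-H_0$. So the probabilities of all rounds sum to at most one.

*Step 2: The main round is admissible.* Suppose that $a>0$. Every agent receives an optimal bundle or nothing, so payoffs are nonnegative.

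If $\eta_0>\frac14$, every ratio $a_i/a$ equals 1. Otherwise $H_0\le\eta_0+M\delta\le\frac14+\kappa/16\le\frac12$, and (6) gives $a_i/a\ge1-4\delta\ge\frac12$. In both cases, every seller's ratio is at least every buyer's ratio.

Coverage makes $p$ interior to $B$, so $\bar y=\bar x+4L\mathbf 1$. Mean excess supply in this round is therefore at least $2L\mathbf 1$. Each side's realized total is within $L$ of its mean in every coordinate, so the allocation is feasible. Moreover,

$$(1+\alpha)\sum_Nx_i-\sum_Fy_i\ \ge\ (1+\alpha)\big[(1-4\delta)\bar x-L\mathbf 1\big]-\bar x-5L\mathbf 1\ \ge\ \tfrac\alpha2\bar x-7L\mathbf 1\ \ge\ 0 .$$

*Step 3: The guest rounds are admissible.* The window condition and $\alpha\le\beta$ place $q^1,\dots,q^4$ between $q^-$ and $q^+$. Their reflections lie there too, so the teams accept all eight prices. Guest buyers face prices at most $(1+\alpha)p$, and guest sellers face prices at least $p$. Their payoffs are therefore nonnegative.

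The guests in a round are all on one side and trade at most $T\mathbf 1$ in total. By (5), the $T$ teams leave slack of at least $T\mathbf 1$ in both inequalities of (1).

*Step 4: The entitlements are delivered exactly.* A team in either group trades in guest rounds with total probability $w\eta_0/4$, at mean price $(q^-+q^+)/2$. Its deductions have the same total probability and the same mean price. Thus each member's probability of trade and expected payment are those in (E2).

Apart from her team roles, agent $i$ receives a draw from $\xi_i$ with total probability $\lambda_i$. At the main round's prices, these draws would cost her $\lambda_ip\cdot\bar z_i$ in expectation, multiplied by $1+\alpha$ for a buyer. The rounds at $q^2$ and $q^3$ give their guests exactly those prices. By (7), the rounds at $q^1$ and $q^4$ reduce her expected payment by $\lambda_i\Delta_i$, again multiplied by $1+\alpha$ for a buyer. The result is the payment in (E1).

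*Step 5: Truthful reporting is dominant.* Whatever agent $i$ reports, her true expected payoff is now the sum of her true payoffs from (E1) and (E2). She cannot change $\lambda_i$, so by Lemma 2 truthful reporting maximizes the first term.

For each of her teams and each posted price, she cannot change $h_K$, her role or her teammates' acceptance. Her report determines only whether she accepts, and a truthful report accepts exactly when her payoff is nonnegative. Truthful reporting thus maximizes every term at once. ∎

### 4.5 Scope of the result

Theorem 2 is a possibility result. Its constants depend on the type distributions and can be very large, and we do not claim that the suprema in Section 4.3 can be computed efficiently. The mechanism may retain a budget surplus, and its markup need not be small outside the main round. Its incentive guarantee uses risk neutrality.

The efficiency theorem of Milgrom and Watt needs neither a unique limit price nor strong monotonicity. They use conditions of that kind to control incentives, whereas we use them to control efficiency. We leave open whether exact incentives, common prices and bounded loss are compatible when Assumption 2 fails, and whether a vanishing total loss is attainable under Assumption 3.

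## 5 Price impact in random economies

For Theorem 2(c), price impact must be small at the realized profile and must grow slowly as reports are changed. Watt's (2021) bound, as used by Milgrom and Watt, is $O(n^{-1+\varepsilon})$ for one agent. A bounded total loss requires a sharper estimate.

**Theorem 3.** *Under Assumptions 1–3, there are $C,b>0$ such that, for all large $n$ and all integers $1\le k\le bn$,*

$$\Pr\big[r_k(v)>Ck/n\big]\le Ce^{-k}+Ce^{-b\sqrt n}.$$

*In particular, $\mathbb E\,r_1(v)=O(1/n)$.*

The proof, in Appendix A.3, compares the prices produced by two random supply shifts. If these prices are far apart, strong monotonicity implies that a newly drawn agent responds substantially to the difference. By symmetry, so do the agents already present. But their combined response cannot exceed the difference between the shifts. The difficulty is that adding an agent changes the prices being compared. A monotonicity property of the distribution of prices overcomes it.

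## A Proofs omitted from the main text

### A.1 Existence of a useful contract

**Lemma 3.** *Under Assumptions 1 and 2, some contract $\sigma^*$ has $p^*$ in the interior of its window, and each of its teams is flexible with the same positive probability.*

*Proof.* Since $\bar u$ is differentiable at $p^*$, the left and right partial derivatives of the convex function $\hat u$ agree there almost surely. Hence a buyer almost surely has a unique optimal bundle $x(u)$ at $p^*$, and $\mathbb Ex(u)=D(p^*)$. If $x(u)\ne0$, uniqueness implies that $u(x(u))>p^*\cdot x(u)$.

For $\zeta\in\{1/3,1/4,\dots\}$, let $X^\zeta$ be the support of the law of $x(u)$ restricted to the event

$$u(x(u))\ge(1+2\zeta)\,p^*\cdot x(u).$$

These sets increase as $\zeta$ decreases, and their union contains $x(u)$ almost surely. The mean of a bounded random vector in $\mathbb R^L$ belongs to the convex hull of any set that contains it almost surely. So $D(p^*)$ is a finite convex combination of points of a single $X^\zeta$.

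Call a rational bundle $x'$ *good for buyers* if $\Pr[u(x')\ge(1+\zeta)p^*\cdot x']>0$. Every nonzero $x\in X^\zeta$ is a limit of good bundles. To see this, form $x'$ by raising each divisible coordinate of $x$ that is below 1 to a slightly larger rational. Every bundle $x''$ sufficiently near $x$ then satisfies $x''\le x'$ and $(1+2\zeta)p^*\cdot x''\ge(1+\zeta)p^*\cdot x'$. The definition of support and the monotonicity of $u$ show that $x'$ is good.

Similarly, call a rational bundle $y'$ *good for sellers* if $\Pr[c(y')\le(1-\zeta)p^*\cdot y']>0$. The same argument applies, with positive divisible coordinates rounded down. For small $\zeta$, therefore, $D(p^*)=\phi S(p^*)$ belongs to the closed convex cone generated by each side's good bundles.

Choose rational $\beta>0$ and $q^\pm$ with

$$(1-\zeta)p^*\le q^-,\qquad(1+\beta)q^-\ll p^*\ll q^+,\qquad(1+\beta)q^+\le(1+\zeta)p^*.$$

Choose a rational $\gamma>0$ small enough that $p^*$ is interior to the window.

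Approximate $D(p^*)$ by a nonnegative rational combination $x^\circ$ of good buyer bundles. Approximate $(1+\beta/2)D(p^*)$ by such a combination $y^\circ$ of good seller bundles. Since $D(p^*)\gg0$, we can arrange that $x^\circ\ll y^\circ\ll(1+\beta)x^\circ$. Multiplying the coefficients by a large common denominator gives lists of roles that satisfy (5). Each member of a team accepts both posted prices with positive probability, independently of the others. ∎

### A.2 Typical profiles

Let $G$ be the event that $T_{\sigma^*}(v)\ge bn$ and that, throughout the cube $[0,\|p^*\|+2]^L$,

$$\Big|\sum_N\hat u_i-|N|\bar u\Big|\le n^{3/4},\qquad\Big|\sum_F\hat\pi_i-|F|\bar\pi\Big|\le n^{3/4}.\tag{9}$$

The summands are uniformly bounded and $\sqrt L$-Lipschitz on this cube. Apply Hoeffding's inequality on a grid of mesh $1/n$, and also to the $\Theta(n)$ independent teams of $\sigma^*$. For small enough $b$, this gives $\Pr(G^c)\le Ce^{-b\sqrt n}$.

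**Lemma 4.** *Under Assumptions 1 and 2, the following hold.*

*(i) For each $\rho>0$ there is $b_\rho>0$ such that, on $G$ and for all large $n$, $P_k(v)$ lies within distance $\rho$ of $p^*$ whenever $k\le b_\rho n$.*

*(ii) On $G$ and for all large $n$, $g(v')\le Cr_{d+1}(v)$ whenever $d=d(v,v')\le bn$.*

*Proof.* (i) We may take $\rho$ small. By (9), $V/|N|$ converges to $\bar u+\phi\bar\pi$, uniformly on $G$ and on the closed $\rho$-ball around $p^*$. On the boundary sphere, the limit exceeds its value at $p^*$ by a positive margin. Subtracting $s\cdot q/|N|$ with $s\in Q_k$ changes this comparison by at most $\sqrt Lk\rho/|N|$. The margin survives if $b_\rho$ is small, and convexity then places every minimizer inside the ball.

(ii) Let $\mathbf e_\ell$ be the $\ell$th unit vector. Since $D(p^*)\gg0$ and $\bar u$ is nonincreasing, $\bar u(p^*)>\bar u(p^*+\mathbf e_\ell)$. Choose $\rho<\frac12$ so that the $\rho$-ball around $p^*$ lies in the window of $\sigma^*$, and so that $\bar u(q)-\bar u(q+\mathbf e_\ell)$ is bounded away from zero on the $2\rho$-ball for every $\ell$.

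Suppose that $d/n$ is below a small constant. By (4) and (i), $p(v')$ lies in the $\rho$-ball. At most $d$ teams of $\sigma^*$ lose their flexibility, so $\kappa_{\sigma^*}(v')$ is bounded away from zero.

Put $q=(1+\alpha)p(v')$. Under $v'$, a buyer's mean demand for good $\ell$ is at least $\hat u_i'(q)-\hat u_i'(q+\mathbf e_\ell)$, a number in $[0,1]$. By (9), total mean demand for that good is at least

$$|N|\,[\bar u(q)-\bar u(q+\mathbf e_\ell)]-2n^{3/4}-d,$$

which is at least a positive multiple of $n$. Since $\alpha\to0$ and $\alpha n\to\infty$, contract $\sigma^*$ covers $v'$ for large $n$. Hence $g(v')\le Cr_1(v')\le Cr_{d+1}(v)$ by (4). ∎

### A.3 Proof of Theorem 3

We use two standard facts about finite convex functions on $\mathbb R^L$ (Figalli, 2017, Chapter 2 and Appendix). First, almost every vector is a subgradient of $\Psi$ at no more than one point, and $E\mapsto\operatorname{vol}\partial\Psi(E)$ is a Borel measure, the Monge–Ampère measure. Second, this measure is superadditive. In particular, $\operatorname{vol}\partial(\Psi+\Xi)(E)\ge\operatorname{vol}\partial\Psi(E)$ for convex $\Psi,\Xi$ and Borel $E$.

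Define

$$\nu_k^\Psi(E)=\operatorname{vol}\big(\partial\Psi(E)\cap Q_k\big).$$

This is the unnormalized distribution of the price when the supply shift is uniform on $Q_k$. Its mass is at most $(2k)^L$.

**Lemma 5.** *If $\Psi$ and $\Xi$ are convex and all subgradients of $\Xi$ lie in $Q_1$, then $\nu_k^\Psi\le\nu_{k+1}^{\Psi+\Xi}$.*

*Proof.* The measure $\nu^\Psi_k$ is carried by the closed set $E_0=\{p:\partial\Psi(p)\cap Q_k\ne\emptyset\}$, which we may assume is nonempty. Let $\Psi_k$ be the supremum of the affine minorants of $\Psi$ with slopes in $Q_k$. It is finite and convex. On $E_0$, we have $\Psi_k=\Psi$ and $\partial\Psi_k=\partial\Psi\cap Q_k$, and therefore $\partial(\Psi_k+\Xi)\subseteq\partial(\Psi+\Xi)\cap Q_{k+1}$. For Borel $E\subseteq E_0$, superadditivity gives

$$\nu_k^\Psi(E)=\operatorname{vol}\partial\Psi_k(E)\le\operatorname{vol}\partial(\Psi_k+\Xi)(E)\le\nu^{\Psi+\Xi}_{k+1}(E).\qquad∎$$

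*Step 1: A moment recursion.* For convex $\Psi$, write

$$[\Psi](p,p')=\Psi(p)+\Psi(p')-2\Psi\big(\tfrac{p+p'}2\big)\ge0.$$

Call the agents on the strongly monotone side *responsive*, choosing either side if both qualify. There are $n_0=\Theta(n)$ of them. By Assumption 3, there are $m>0$ and an open ball $U$ around $p^*$, interior to $B$, such that for all large $n$ a responsive agent satisfies

$$\mathbb E\,[V_i](p,p')\ge m\|p-p'\|^2\qquad(p,p'\in U).$$

Hold $n$ and $\alpha$ fixed. Let $V^{(l)}$ be $V$ plus the functions $V_i$ of $l$ additional independent responsive agents. Define

$$I(j,k,l)=\mathbb E\iint\|p-p'\|^j\,d\nu_k^{V^{(l)}}(p)\,d\nu_k^{V^{(l)}}(p').$$

All double integrals in this step range over distinct $p,p'\in U$.

Let $j\ge1$ and $\Psi=V^{(l+1)}$. For a responsive agent $i$, the function $\Psi-V_i$ is independent of $V_i$ and has the law of $V^{(l)}$. Independence, followed by Lemma 5, yields

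$$\begin{aligned}m\,I(j,k,l)&\le\mathbb E\iint\|p-p'\|^{j-2}\,[V_i]\;d\nu_k^{\Psi-V_i}\,d\nu_k^{\Psi-V_i}\\&\le\mathbb E\iint\|p-p'\|^{j-2}\,[V_i]\;d\nu_{k+1}^{\Psi}\,d\nu_{k+1}^{\Psi}.\end{aligned}$$

Sum this over $n_0$ responsive agents. For almost every pair in the last integral, $\Psi$ has subgradients $s,s'\in Q_{k+1}$ at $p,p'$. Consequently,

$$\sum_i[V_i]\le[\Psi]\le\tfrac12(s-s')\cdot(p-p')\le\sqrt L\,(k+1)\|p-p'\|.$$

We obtain

$$I(j,k,l)\le\frac{\sqrt L\,(k+1)}{mn_0}\,I(j-1,k+1,l+1).$$

Iterating $k$ times from $I(k,2k,0)$ gives

$$I(k,2k,0)\le\Big(\frac{3\sqrt L\,k}{mn_0}\Big)^k(6k)^{2L}.\tag{10}$$

*Step 2: From moments to the diameter.* By Lemma 4(i), $P_{2k}(v)\subset U$ on $G$ for $k\le bn$. Each $s\in Q_{2k}$ is then a subgradient of $V$ at some $p(s)\in U$, which is unique for almost every $s$.

Take $p_0\in P_k(v)$, with subgradient $s_0\in Q_k$, and any point $p'\ne p_0$. Let $\mathbf e$ be the unit vector along $p_0-p'$. The ball with center $s_0+\frac k2\mathbf e$ and radius $k/4$ lies in $Q_{2k}$. For $s$ in this ball, monotonicity of $\partial V$ gives

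$$\tfrac{3k}4\|p(s)-p'\|\ge(p(s)-p')\cdot(s-s_0)\ge(p_0-p')\cdot(s-s_0)\ge\tfrac k4\|p_0-p'\|.\tag{11}$$

If $r_k>0$, choose $p_0,p_1$ in the compact set $P_k(v)$ at distance $r_k$. By (11), $\|p(s)-p_1\|\ge r_k/3$ on a ball of radius $k/4$. For each such $s$, apply (11) again, with $p_1$ in place of $p_0$ and $p(s)$ in place of $p'$. This gives $\|p(s')-p(s)\|\ge r_k/9$ for all $s'$ in another ball of that radius. Hence, on $G$,

$$\iint_{Q_{2k}^2}\|p(s)-p(s')\|^k\,ds\,ds'\ge b\,k^{2L}(r_k/9)^k.$$

Together with (10), this implies

$$\mathbb E[r_k^k\,1_G]\le C\Big(\frac{27\sqrt L\,k}{mn_0}\Big)^k.$$

Markov's inequality and the bound on $\Pr(G^c)$ prove the tail estimate. Summing that estimate over $k$, and using $r_1\le r_k\le n\sqrt L$, gives $\mathbb Er_1=O(1/n)$. ∎

### A.4 Proof of Theorem 2(b) and (c)

*Step 1: Decomposing the loss.* At every profile, (6) and $\varepsilon\le\eta_0\le H_2$ give $1-a_i\le2H_2$. This also holds when $g(v)=1$. An agent who receives her draw in the main round is not rationed. So the expected number rationed is at most $2n\,\mathbb EH_2$, and the main round has probability at least $1-2\,\mathbb EH_2$.

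An admissible outcome has nonnegative surplus, because its surplus is the sum of the agents' payoffs and the budget surplus. The event $G^c$ therefore contributes at most $Cn\Pr(G^c)=o(1)$ to the expected loss.

On $G$, the price $p$ is bounded and interior for large $n$. Let

$$\bar{\mathcal S}=\sum_N\mathbb Eu_i(\xi_i)-\sum_F\mathbb Ec_i(\xi_i),$$

with expectations over the lotteries. Since valuations are bounded and costs are nonnegative, the main round alone contributes expected surplus of at least $\bar{\mathcal S}-CnH_2$.

As in Milgrom and Watt's Bound-Form First Welfare Theorem, feasibility gives $\mathcal S^*\le\sum_N\hat u_i(p)+\sum_F\hat\pi_i(p)$. Put $A(t)=\sum_N\hat u_i(tp)$. Optimality of the lotteries and $\bar y=\bar x+4L\mathbf 1$ then give

$$\mathcal S^*-\bar{\mathcal S}\le4L\,p\cdot\mathbf 1+\Gamma,\qquad\Gamma=A(1)-A(1+\alpha)-\alpha\,p\cdot\bar x .$$

Thus the expected loss is at most

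$$C+\mathbb E[\Gamma1_G]+Cn\,\mathbb EH_2.\tag{12}$$

By (5), each flexible team of $\sigma^*$ can generate surplus of at least $q^+\cdot\mathbf 1>0$. Hence $\mathbb E\mathcal S^*=\Theta(n)$.

*Step 2: Part (b).* On $G$, we have $\Gamma\le\alpha n\,p\cdot\mathbf 1=O(\log n)$.

Fix $\rho>0$. By Lemma 4, $g(v')\le2C\rho$ whenever $d(v,v')$ is below a positive multiple of $n$, where the multiple depends on $\rho$ and $C$ does not. Since $\delta n\to\infty$ and $g\le1$, more distant profiles eventually contribute only negative terms to the supremum defining $\eta_j$, for each fixed $j$. Hence $\eta_j\to0$ uniformly on $G$. Dominated convergence in the sum over contracts gives $\mathbb EH_2\to0$, and (12) is $o(n)$.

*Step 3: Part (c).* With the constants of Theorem 3, let $J-1$ be the largest integer $k\in[1,bn]$ such that $r_k>Ck/n$. Put $J=1$ if there is none. The tail estimate gives $\mathbb EJ=O(1)$. Also, $r_k\le r_{k+J}\le C(k+J)/n$ whenever $k+J\le bn$.

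On $G$, it follows that

$$g(v')\le C\,\frac{d(v,v')+J}{n}\qquad\text{for every }v'.$$

When $d(v,v')+J$ is below a small multiple of $n$, this comes from Lemma 4(ii). Otherwise it follows from $g\le1$, after enlarging $C$.

For large $n$ we have $\delta\ge C/n$, so $\eta_j\le C(j+J)/n$. Therefore $H_2\le C(M+2+J)/n$ on $G$, and

$$\mathbb EH_2=O(1/n).$$

It remains to bound $\Gamma$. The function $A$ is convex, and $-p\cdot\bar x$ is a subgradient at $1+\alpha$. Take $h=n^{-1/8}$, which exceeds $\alpha$ for large $n$. Comparing slopes gives

$$\Gamma\le\frac\alpha h\big[A(1+2h)-A(1+h)-A(1)+A(1-h)\big].$$

By Lemma 4(i), all four prices lie in the neighborhood on which $D$ is Lipschitz. By (9), the bracket is therefore at most $Cnh^2+4n^{3/4}$ on $G$. Hence $\Gamma\le C\alpha n^{7/8}=o(1)$ there. Step 1 now gives all three claims of part (c). ∎

*Remark.* The bounds in part (c) are uniform over the family in Section 3. A contract supplied by Lemma 3 for one $t$ also works for nearby $t$, since $p_t$ is continuous and the densities $f_t$ are within a factor of three of one another. The remaining constants are uniform in $t$, and $[0,1]$ is compact. On that family, Theorems 1 and 2 together show that the least attainable worst-case expected number of rationed buyers, among mechanisms satisfying the hypotheses of Theorem 1, is $\Theta(1)$.
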